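# Root-Sampling Bayesian Reinforcement Learning with Finitely Many Particles: A Sharp Closed-Loop Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence results for sample-based planning in Bayes-adaptive POMDPs take the belief at the root of the search as given. A real agent has only a particle approximation, which it resamples after every step and uses to choose the actions that generate its later data. We extend the convergence theorem of Oliehoek and Amato for RS-BA-POMCP from a single search to the agent's whole run. With $K$ particles, horizon $L$, state set $\mathcal S$ and $d$ unknown parameters, the loss against the Bayes-optimal policy is at most $\sqrt{2^{d-1}|\mathcal S|L^{1+d/2}/K}$, plus a term that vanishes as the number of simulations grows. The value estimates are also accurate at all stages simultaneously. The result needs no mixing or observability assumption and is uniform over priors. A lower bound with a flat prior shows that the dependence on $|\mathcal S|$, $L$ and $K$ is optimal for this algorithm, up to a factor depending only on $d$.

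## 1. INTRODUCTION

An agent that works with unfamiliar teammates and noisy sensors must infer both the state of its environment and the way that environment behaves. The Bayes-adaptive POMDP (BA-POMDP) [17] turns this learning problem into a planning problem by adding Dirichlet counts to the hidden state. The resulting model is very large, so beliefs are represented by particles and actions are chosen by simulation.

Oliehoek and Amato [14] introduced RS-BA-POMCP for this purpose. It extends the tree search of POMCP [19] by drawing one model at the start of each simulation. Their main result [14, Theorem 2] states that its estimates converge in probability to an $\epsilon$-optimal value function.

That theorem concerns one search, whose limit is the value of the belief it samples from. To obtain the Bayes-optimal value from it, one must supply the exact posterior. The theorem does not say how many particles are enough, or how much reward the agent earns. These questions are difficult because the counts never forget the past: resampling destroys diversity among them, and no mixing repairs the damage. Recent finite-time analyses of tree search also start from a given root belief [10, 18], while the end-to-end analysis of Tan and Xu [20] requires a mixing condition that count vectors violate.

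In this paper we remove the exact-belief hypothesis and determine the cost of doing so. For RS-BA-POMCP with the usual rejection-sampling update, the worst-case loss that remains after the searches have converged is

$$\Theta_d\Big(\min\Big\{1,\ \sqrt{|\mathcal S|\,L^{1+d/2}/K}\Big\}\Big),$$

where returns lie in $[0,1]$. The closest mixing-free technique we know [12] leads to the horizon exponent $d+2$ in the number of particles. We halve this exponent and show that it cannot be lowered further.

The proof compares the real run with a run in which observations are generated from the agent's own particles. In that second run, resampling can only increase expected value. Root sampling then lets us show that the two runs are close in relative entropy.

## 2. BACKGROUND

This section fixes the model and the algorithm. We write KL for relative entropy and TV for total variation distance. Pinsker's inequality states that $2\,\mathrm{TV}^2\le\mathrm{KL}$.

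### 2.1 Bayes-Adaptive POMDPs

States, actions and observations lie in finite sets $\mathcal S,\mathcal A,\mathcal Z$. The stages are $t=0,\dots,L-1$. The reward functions are known and satisfy $r_t(s,a)\in[0,\rho_t]$ with $\sum_t\rho_t\le1$. This includes normalized average and discounted rewards.

The unknown part of the model is a finite collection of categorical distributions $\theta_j$, called *rows*. Row $j$ has $k_j$ outcomes, so there are $d=\sum_j(k_j-1)$ free parameters. At each stage, a known rule computes the next state and observation $(s',z)$ from $(s,a)$. The rule may be randomized and stage-dependent, and it may request at most one draw from each row.

The BA-POMDP and the Bayes-adaptive best-response model of [14] have one row for each pair $(s,a)$, with outcomes $(s',z)$. Our formulation also covers separate transition and observation rows [17], and a known environment with unknown policies of other agents. A known POMDP has $d=0$.

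An *augmented state* is a pair $x=(s,\chi)$, where $\chi_j$ is a vector of positive Dirichlet counts for row $j$. In the augmented dynamics, a requested draw gives each outcome with probability proportional to its count, and that count increases by one. The initial belief $b_0$ is any finitely supported distribution over augmented states. The true initial state and rows are drawn from this prior.

For a belief $b$, let $p_t(z|b,a)$ be the probability of observing $z$, let $b^{az}$ be the Bayes update, and let $r_t(b,a)$ be the expected reward. The Bayes-optimal values satisfy $V_L^*=0$ and

$$Q_t^*(b,a)=r_t(b,a)+\sum_zp_t(z|b,a)V_{t+1}^*(b^{az}),\qquad V_t^*(b)=\max_aQ_t^*(b,a).\tag{2.1}$$

Each policy's value is linear in $b$, so $V_t^*$ is convex.

### 2.2 RS-BA-POMCP with Particle Beliefs

The agent starts from $\tilde b_0=b_0$ and performs three steps at stage $t$.

1. **Sample.** It forms the empirical distribution $\hat b_t$ of $K$ independent draws from $\tilde b_t$.
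2. **Search.** It runs $n$ simulations of RS-BA-POMCP from $\hat b_t$, obtaining an action $a_t$ and a value estimate $v_t$.
3. **Act.** It executes $a_t$, observes $z_{t+1}$, and sets $\tilde b_{t+1}=\hat b_t^{\,a_tz_{t+1}}$.

Draws from $\tilde b_{t+1}$ are obtained by rejection sampling, as in [8]: choose a particle, simulate one step, and keep the result if its observation matches. If $p_t(z_{t+1}|\hat b_t,a_t)=0$, we say that the filter is *depleted*. The agent may then continue with any policy.

Each simulation draws $(s,\chi)$ from $\hat b_t$, draws the rows from their Dirichlet distributions, and keeps them until stage $L$. At a history $h$ in the tree it chooses an untried action if there is one. Otherwise it maximizes

$$Q(h,a)+c\sqrt{\log N(h)/N(h,a)},$$

where $Q$ is a mean return and $N$ is a visit count. The first history outside the tree is added, and a fixed history-based rollout policy finishes the simulation. The estimate $v_t$ is the mean return at the root, and $a_t$ maximizes $Q$ there.

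We measure the error of a search by

$$\eta_n=\max_{t,\beta}\ \mathbf E\big[\,V_t^*(\beta)-Q_t^*(\beta,a_t)+|v_t-V_t^*(\beta)|\ \big|\ \hat b_t=\beta\,\big],\tag{2.2}$$

where $\beta$ ranges over the finitely many $K$-particle beliefs on augmented states reachable at stage $t$.

LEMMA 1. *For every exploration constant $c>0$, we have $\eta_n\to0$ as $n\to\infty$.*

PROOF. This is essentially [14, Theorem 2], and we do not claim it as new. The original argument relies on an analysis of UCT in which a gap was later identified [18], so the appendix gives a direct proof. □

## 3. ROOT-SAMPLED SCENARIOS

There can be order $L^d$ or more reachable count vectors, but many of them predict almost the same future. We therefore compare beliefs through their predictions.

A *scenario* $y$ at stage $t$ consists of a state $s$ and, for each row, a list of $L-t$ outcomes. Let $\Lambda_t(y|s,\chi)$ be the distribution obtained by keeping $s$, drawing each row from its Dirichlet distribution, and filling its list with independent draws from that row. For a belief $b$ at stage $t$, write

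$$b\Lambda=\sum_xb(x)\Lambda_t(\cdot|x).$$

Scenarios evolve by a kernel $G_t(y',z|y,a)$. This kernel runs the known rule and answers a request for row $j$ by removing the first entry of list $j$. It then drops the last entry of each list that was not used.

LEMMA 2. *For all beliefs $b,b'$ at stage $t$ and all $a,z,y'$,*

$$\sum_y(b\Lambda)(y)\,G_t(y',z|y,a)=p_t(z|b,a)\,(b^{az}\Lambda)(y'),\tag{3.1}$$

$$|V_t^*(b)-V_t^*(b')|\le\mathrm{TV}(b\Lambda,b'\Lambda).\tag{3.2}$$

PROOF. Both sides of (3.1) are linear in $b$, so consider a single augmented state. Its lists are independent. The first entry of a list takes each outcome with probability proportional to its count. By conjugacy, given that entry, the rest of the list has the distribution associated with the incremented counts. An unused list with its last entry removed has the distribution associated with the unchanged counts. This proves (3.1).

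Iterating (3.1) shows that a policy has the same expected return from $b$ under the augmented dynamics as from $b\Lambda$ under $G$. Its value is thus the $b\Lambda$-expectation of a function with values in $[0,1]$. Maximizing over policies gives (3.2). □

Identity (3.1) is a one-step form of the root-sampling lemma of [14]. The next lemma bounds how much one round of sampling disturbs the scenario distribution. Define

$$w=|\mathcal S|(4L)^{d/2},\qquad \kappa=\frac{L(w-1)}{K}.\tag{3.3}$$

LEMMA 3. *If $\hat b$ is the empirical distribution of $K$ independent draws from a belief $\tilde b$, then*

$$\mathbf E\,\mathrm{KL}(\hat b\Lambda\,\|\,\tilde b\Lambda)\le(w-1)/K.$$

PROOF. We first construct a probability distribution $q$ on scenarios such that

$$\Lambda_t(y|x)\le w\,q(y)\quad\text{for all }x,y.\tag{3.4}$$

The Krichevsky–Trofimov distribution on binary strings of length $l\ge1$ gives each string at least $1/(2\sqrt l)$ times its probability under any i.i.d. Bernoulli law [21]. Encode a list over $k$ outcomes by $k-1$ binary strings. The first marks the positions of outcome 1, the second marks outcome 2 among the remaining positions, and so on.

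The probability of the list under any row is a product of $k-1$ Bernoulli probabilities of these strings, with empty strings contributing 1. Generating the strings successively from the Krichevsky–Trofimov distribution therefore gives a distribution on lists that dominates every i.i.d. law within a factor $(2\sqrt L)^{k-1}$. It also dominates their mixtures within this factor. Taking the product over rows and a uniform state gives (3.4).

Relative entropy is at most the chi-squared divergence. Since the draws are independent,

$$\mathbf E\,\mathrm{KL}(\hat b\Lambda\|\tilde b\Lambda)\le\frac1K\left(\sum_{y:\,(\tilde b\Lambda)(y)>0}\frac{\sum_x\tilde b(x)\Lambda_t(y|x)^2}{(\tilde b\Lambda)(y)}-1\right).$$

By (3.4), the term for $y$ is at most $wq(y)$. □

## 4. ACTING ON PARTICLE BELIEFS

We now follow the agent over its whole run. Its *record* at stage $t$ is

$$F_t=(\hat b_0,a_0,v_0,z_1,\dots,z_t,\hat b_t,a_t,v_t),$$

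with dummy entries for particles and estimates after depletion. Let $b_t$ be the exact posterior given the actions and observations up to $z_t$.

The agent's computations depend on the hidden variables only through its observations. Hence $b_t$ is also the posterior given $F_t$. Under the law $\mathbf P$ of the real run, the next observation therefore has distribution $p_t(\cdot|b_t,a_t)$.

### 4.1 The Self-Generated Run

Let $\hat{\mathbf P}$ be the law of the record when the agent is unchanged but $z_{t+1}$ is drawn from $p_t(\cdot|\hat b_t,a_t)$. We call this the *self-generated run* and write $\hat{\mathbf E}$ for its expectation. Depletion never occurs in it.

LEMMA 4. $\ \hat{\mathbf E}\sum_tr_t(\hat b_t,a_t)\ge V_0^*(b_0)-L\eta_n$.

PROOF. The conditional mean of $\hat b_t$ is $\tilde b_t$. Convexity, (2.2) and (2.1) give, in that order,

$$\begin{aligned}
\hat{\mathbf E}V_t^*(\tilde b_t)&\le\hat{\mathbf E}V_t^*(\hat b_t)\le\eta_n+\hat{\mathbf E}Q_t^*(\hat b_t,a_t)\\
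&=\eta_n+\hat{\mathbf E}\,r_t(\hat b_t,a_t)+\hat{\mathbf E}V_{t+1}^*(\tilde b_{t+1}).
\end{aligned}$$

Sum over $t$. □

### 4.2 Comparison with the Real Run

The two runs use the same kernels for sampling and searching. On records possible under $\hat{\mathbf P}$, their log-likelihood ratio is thus

$$\ell_t=\log\frac{\hat{\mathbf P}(F_t)}{\mathbf P(F_t)}=\sum_{u<t}\log\frac{p_u(z_{u+1}|\hat b_u,a_u)}{p_u(z_{u+1}|b_u,a_u)}.$$

Define the belief errors after and before sampling by

$$e_t=\mathrm{KL}(\hat b_t\Lambda\|b_t\Lambda),\qquad \tilde e_t=\mathrm{KL}(\tilde b_t\Lambda\|b_t\Lambda).$$

By induction, the supports of $\hat b_t$ and $\tilde b_t$ lie in that of $b_t$. All these quantities are therefore finite.

LEMMA 5. *For every stopping time $\tau\le L-1$ of the record, $\hat{\mathbf E}[\ell_\tau+e_\tau]\le\kappa$ and $\hat{\mathbf E}\,\ell_\tau\ge0$.*

PROOF. Fix $F_t$ and apply the kernel $G_t(\cdot|\cdot,a_t)$ to both $\hat b_t\Lambda$ and $b_t\Lambda$. By (3.1), the resulting laws of $(z,y')$ are

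$$p_t(z|\hat b_t,a_t)(\hat b_t^{\,a_tz}\Lambda)(y')\qquad\text{and}\qquad p_t(z|b_t,a_t)(b_t^{\,a_tz}\Lambda)(y').$$

A common kernel cannot increase relative entropy, so their divergence is at most $e_t$. By the chain rule, this says

$$\hat{\mathbf E}[\ell_{t+1}-\ell_t+\tilde e_{t+1}\mid F_t]\le e_t.\tag{4.1}$$

For the sampling step, write

$$e_t=\mathrm{KL}(\hat b_t\Lambda\|\tilde b_t\Lambda)+\sum_y(\hat b_t\Lambda)(y)\log\frac{(\tilde b_t\Lambda)(y)}{(b_t\Lambda)(y)}.$$

Condition on everything before $\hat b_t$ is drawn. The first term has mean at most $(w-1)/K$ by Lemma 3. The second is linear in $\hat b_t$ and has mean $\tilde e_t$.

Together with (4.1), this shows that

$$\ell_t+e_t-(t+1)(w-1)/K$$

is a supermartingale under $\hat{\mathbf P}$. Its initial mean is at most zero, since $\ell_0=\tilde e_0=0$. Optional stopping proves the first claim. The second holds because $\hat{\mathbf E}\,\ell_\tau$ is the relative entropy between the two laws of the stopped record. □

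Squared Hellinger distance is at most relative entropy. For any event $B$ determined by the record, we obtain

$$\Big(\sqrt{\mathbf P(B)}-\sqrt{\hat{\mathbf P}(B)}\Big)^2\le\sum_F\Big(\sqrt{\mathbf P(F)}-\sqrt{\hat{\mathbf P}(F)}\Big)^2\le\hat{\mathbf E}\,\ell_{L-1}\le\kappa.$$

Consequently,

$$\mathbf P(B)\le2\hat{\mathbf P}(B)+2\kappa,\qquad \hat{\mathbf P}(B)\le2\mathbf P(B)+2\kappa.\tag{4.2}$$

### 4.3 Bounded Loss for Particle Beliefs

THEOREM 1. *Run RS-BA-POMCP in any BA-POMDP, with $K$ particles, $n$ simulations per stage and any exploration constant $c>0$. Let $\kappa\le2^d|\mathcal S|L^{1+d/2}/K$ be as in (3.3).*

*(a) The loss against the Bayes-optimal policy satisfies*

$$V_0^*(b_0)-\mathbf E\sum_tr_t(s_t,a_t)\le\sqrt{\kappa/2}+L\eta_n.$$

*(b) For every $\lambda\in(0,1]$, with probability at least $1-3\kappa/\lambda^2-L\eta_n/\lambda$, the filter is never depleted and*

$$|v_t-V_t^*(b_t)|\le2\lambda\qquad\text{for all }t<L.$$

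*The terms containing $\eta_n$ tend to zero as $n\to\infty$.*

PROOF. For (a), consider the two laws

$$\hat{\mathbf P}(F_t)(\hat b_t\Lambda)(y)\qquad\text{and}\qquad\mathbf P(F_t)(b_t\Lambda)(y)$$

on pairs $(F_t,y)$. Their relative entropy is $\hat{\mathbf E}[\ell_t+e_t]\le\kappa$, so their total variation distance is at most $\sqrt{\kappa/2}$.

The record contains the action and the scenario contains the state. The stage reward is therefore a function of $(F_t,y)$ with values in $[0,\rho_t]$, and

$$\mathbf E\,r_t(s_t,a_t)\ge\hat{\mathbf E}\,r_t(\hat b_t,a_t)-\rho_t\sqrt{\kappa/2}.$$

Sum over $t$ and apply Lemma 4.

For (b), let $B$ be the event that the filter is depleted or that $\mathrm{TV}(\hat b_t\Lambda,b_t\Lambda)>\lambda$ at some stage. Let $\tau$ be the first stage at which this distance exceeds $\lambda$, or $L-1$ if there is none. Depletion has $\hat{\mathbf P}$-probability zero, so Pinsker's inequality and Lemma 5 give

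$$2\lambda^2\hat{\mathbf P}(B)\le\hat{\mathbf E}\,e_\tau\le\kappa.$$

By (4.2), $\mathbf P(B)\le\kappa/\lambda^2+2\kappa\le3\kappa/\lambda^2$. Outside $B$, (3.2) gives $|V_t^*(\hat b_t)-V_t^*(b_t)|\le\lambda$ at every stage.

By (2.2) and Markov's inequality, the probability that some search has $|v_t-V_t^*(\hat b_t)|>\lambda$ is at most $L\eta_n/\lambda$. This proves (b). The final statement is Lemma 1. □

Thus $K\ge2^{d-1}|\mathcal S|L^{1+d/2}/\epsilon^2$ particles make the limiting loss at most $\epsilon$. Letting $n$ and then $K$ grow in part (b) recovers convergence in probability to the optimal value, now along the whole history that the agent experiences. For a known POMDP, the limiting loss is at most $\sqrt{L(|\mathcal S|-1)/(2K)}$.

The proof explains why mixing is unnecessary. By (4.1), a belief error is used up as it causes wrong predictions, so each sampling error is paid for only once. Convexity then avoids a separate charge for every decision made with an inaccurate belief.

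*Remark 1.* The search enters only through $\eta_n$, so the inequalities hold for any planner run from $\hat b_t$. For an infinite discounted problem, take $r_t=(1-\gamma)\gamma^tR$ with $R\in[0,1]$, and let each search use a fixed depth of at least $L$. Its limiting action values differ from those of the $L$-stage problem by an amount in $[0,\gamma^L]$. Hence $\limsup_n\eta_n\le2\gamma^L$, and the limiting infinite-horizon loss is at most $\sqrt{\kappa/2}+(2L+1)\gamma^L$.

*Remark 2.* The belief updates are also efficient. Under $\hat{\mathbf P}$, an observation of probability $p$ requires $K/p$ rejection trials on average, so an update requires at most $K|\mathcal Z|$ on average. Adding the trial counts to the record does not change $\ell_t$. By Markov's inequality and (4.2), the real run uses more than $LK|\mathcal Z|/\lambda$ trials with probability at most $2\lambda+2\kappa$.

## 5. A MATCHING LOWER BOUND

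We construct a problem whose observations say nothing about the event on which the agent must bet. Its particles nevertheless acquire an opinion about that event.

### 5.1 The Hidden-Tosses Problem

Fix integers $m,J\ge1$ and put $H=32J^2-1$. The state lies in $\{0,\dots,m\}$ and never changes. State 0 has probability $1/2$, and each other state has probability $1/(2m)$.

There are $d$ unknown coins, each with initial counts $(1,1)$. They may be viewed as the unknown action probabilities of $d$ other agents. The run has three phases of $H$ stages each, during which actions have no effect and rewards are zero.

1. If $s\ne0$, every coin is tossed at every stage. If $s=0$, none is tossed. Nothing is observed.
2. Nothing happens and nothing is observed.
3. Every coin is tossed at every stage, and the results are observed. At the first of these stages, a label is also shown. It equals $s$ if $s\ne0$, and is uniform on $\{1,\dots,m\}$ if $s=0$.

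At stage $3H$, the agent either takes a fixed reward $u$ or bets on $s=0$, receiving 1 if correct and 0 otherwise.

The observations have the same law given $s=0$ and given $s\ne0$. The exact posterior probability of $s=0$ is therefore always $1/2$. Let $\mu$ be the fraction of particles in state 0 at stage $3H$. Its law depends on neither $u$ nor $n$. Define

$$N=mJ^d,\qquad\sigma=\sqrt{HN/K}.$$

LEMMA 6. *There is $\alpha_d>0$, depending only on $d$, such that $\hat{\mathbf E}|\mu-\frac12|\ge\alpha_d\sigma$ whenever $\sigma\le1/3$.*

PROOF. The moment calculation is given in the appendix. □

### 5.2 Optimality of the Rate

THEOREM 2. *For every $d\ge0$ there is $c_d>0$ with the following property. For all $|\mathcal S|\ge2$, $L\ge94$ and $K\ge1$, there is a BA-POMDP with $d$ free parameters, two actions and all initial counts equal to one, in which RS-BA-POMCP satisfies*

$$\liminf_{n\to\infty}\Big(V_0^*(b_0)-\mathbf E\sum_tr_t(s_t,a_t)\Big)\ge c_d\min\Big\{1,\sqrt{|\mathcal S|L^{1+d/2}/K}\Big\}.$$

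PROOF. The hidden-tosses problem has $m+1$ states and horizon $3H+1$. Its constant in (3.3) satisfies $\kappa\le A_d\sigma^2$, where $A_d=8\cdot512^{d/2}$. Since the scenario contains the state, Pinsker's inequality and Lemma 5 give

$$\hat{\mathbf E}(\mu-\tfrac12)^2\le\tfrac12\hat{\mathbf E}\,e_{3H}\le A_d\sigma^2.$$

For $\sigma\le1/3$, Lemma 6 and the Paley–Zygmund inequality yield

$$\hat{\mathbf P}\big(|\mu-\tfrac12|>\alpha_d\sigma/2\big)\ge\pi_d:=\frac{\alpha_d^2}{4A_d}.$$

Suppose that $\sigma\le\sigma_d:=\min\{1/3,\sqrt{\pi_d/(4A_d)}\}$. By (4.2), the same event, taken to exclude depletion, has real probability at least $\pi_d/2-\kappa\ge\pi_d/4$. One of the two directions of deviation thus has probability at least $\pi_d/8$.

Set $u=\frac12\pm\alpha_d\sigma/2$, with the sign of that direction. This lies in $[0,1]$ by Lemma 6. When the deviation occurs, $\mu$ and $1/2$ are strictly on opposite sides of $u$. By Lemma 1, the agent then takes the wrong action with probability tending to one, at an expected cost of $\alpha_d\sigma/2$. Its limiting loss is at least

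$$\alpha_d\pi_d\sigma/16.\tag{5.1}$$

It remains to choose $m$ and $J$. Start from $m=J=1$, where $\sigma^2=31/K$, and suppose first that $31/K\le\sigma_d^2$. Increase $m$ one unit at a time to $|\mathcal S|-1$. Then increase $J$ one unit at a time to the largest value with $3H+1=96J^2-2\le L$.

Each step multiplies $\sigma^2$ by at most $5\cdot2^d$. At the final pair, $\sigma^2$ is at least a $d$-dependent constant times $|\mathcal S|L^{1+d/2}/K$. Choose the last pair with $\sigma\le\sigma_d$. Either it is the final pair or $\sigma^2\ge\sigma_d^2/(5\cdot2^d)$. In both cases (5.1) proves the claim. Unused states and reward-free stages after the bet bring the problem to the required size.

If $31/K>\sigma_d^2$, place the bet at stage 0, with two equally likely states and $u=3/4$. With probability $2^{-K}$, all particles are in state 0 and the agent bets. The limiting loss is at least $2^{-K}/4$, which is bounded below in terms of $d$ alone. □

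The factors in the bound have a simple interpretation. Hidden tosses commit each particle to one of about $|\mathcal S|L^{d/2}$ distinguishable predictions. Resampling for order $L$ stages then reduces the effective sample size to about $K/L$.

## 6. RELATED WORK

Root sampling was developed for POMDPs in [19], for Bayes-adaptive MDPs in [4], and for BA-POMDPs in [14, 8]. These convergence results concern a single search. So do the finite-time bounds for polynomial exploration bonuses of Shah et al. [18] and Kong and Indelman [10]. Such results address the search error and are complementary to ours.

Lim et al. [11] bound the error of planning with weighted particle beliefs. Their bounds depend on a worst-case importance weight, which can grow exponentially with depth. Du et al. [3] analyze particle filters in closed loop for linear dynamical systems.

Tan and Xu [20] give an end-to-end regret bound with a bootstrap filter. They assume a uniform Doeblin condition and observation densities bounded above and below. Their particle term decays as $K^{-1/(2\nu)}$, where $\nu\ge1$ grows as the discount approaches one. The Doeblin condition fails for augmented states, whose counts retain the past. Their result allows continuous states. Ours requires finite $\mathcal S$, but needs neither assumption and has rate $K^{-1/2}$.

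The closest mixing-free analysis we know is that of McAllester and Singh [12], who build on Boyen and Koller [2] and show that errors from belief simplification accumulate at most linearly in time. Sampling from $X$ possible augmented states has error of order $\sqrt{X/K}$. Linear accumulation then asks for order $L^2X/\epsilon^2$ particles for belief accuracy alone. In the hidden-tosses problem this is of order $|\mathcal S|L^{d+2}/\epsilon^2$, compared with $|\mathcal S|L^{1+d/2}/\epsilon^2$ in Theorem 1.

Several of our tools are established ones. Tracking filter error by relative entropy follows [2, 12]. The self-generated run is a controlled analogue of the change of measure behind conditional sequential Monte Carlo [1], which Huggins and Roy [6] use to bound divergences for fixed data. Drawing a simulation's randomness in advance appears in [13], and (3.1) is an intertwining in the sense of [16]. The domination (3.4) comes from universal coding [21].

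The degeneracy of particles that carry sufficient statistics is also well known [7, 9]. To our knowledge, its sharp cost for an acting agent had not been determined.

## 7. CONCLUSIONS

We extended the convergence guarantee for RS-BA-POMCP to an agent that maintains finitely many particles and acts on them. Order $|\mathcal S|L^{1+d/2}/\epsilon^2$ particles suffice for an $\epsilon$-optimal limiting return, for every prior and without mixing. For fixed $d$ and small $\epsilon$, this order is also necessary for the algorithm in the worst case.

Two limitations remain. First, we do not bound the number of simulations per stage, which can be extremely large for logarithmic exploration bonuses [15]. Second, the lower bound uses a stage-dependent rule and rows shared between states. It is sharp for the class of Section 2.1, but a smaller exponent may hold when every stationary state-action pair has its own independent row.

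## APPENDIX

**Proof of Lemma 1.** Fix the stage and the root belief. Given earlier simulations, the current simulation follows a history-based policy. Drawing the rows and then their outcomes is equivalent to drawing a scenario. By (3.1), given that the simulation reaches $h$ and chooses $a$, its expected reward and its observation law are those of the Bayes update of the root belief along $h$.

We show by backward induction that, almost surely, at every node visited infinitely often, each $Q(h,a)$ converges to the optimal action value and the mean return converges to the optimal value.

Every action at such a node is tried infinitely often. Otherwise, some action would have a bonus of order $\sqrt{\log N(h)}$, while every action tried infinitely often would have index $o(\sqrt{\log N(h)})$. The latter actions would eventually never be selected, a contradiction.

Along the visits to $(h,a)$, the strong law for bounded martingale differences gives convergence of the mean reward and the observation frequencies to their correct values. Each child of positive probability is visited infinitely often, and its mean return converges by induction. Its single initial rollout does not affect the limit. Thus $Q(h,a)$ converges to the action value in (2.1).

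An action with gap $\Delta>0$ can eventually be selected only when its bonus is at least $\Delta/2$. It therefore receives $O(\log N(h))$ visits, and the mean return at $h$ converges to the optimal value. This completes the induction.

At the root, the returned action is eventually optimal. Bounded convergence and the finiteness of the maximum in (2.2) give $\eta_n\to0$. □

**Proof of Lemma 6.** We write $b(f)=\sum_xb(x)f(x)$. Put $T=2H+1\le3H$. The assumption $\sigma\le1/3$ gives $TN\le K/3$.

*Cells.* Divide $\{0,\dots,H\}$ into $J$ intervals of $32J$ integers. A *cell* $C$ specifies the observed label and, for each coin, an interval containing its number of heads in phase 3. There are $N$ cells. Under the flat prior the head counts are independent and uniform, so each cell has probability $1/N$, both given $s=0$ and given $s\ne0$.

Let $g_C(x)$ be the probability of $C$ from augmented state $x$ at stage $2H$. Set $f_C(x)=g_C(x)$ if $s=0$, and $f_C(x)=-g_C(x)$ otherwise.

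In the self-generated run,

$$\hat{\mathbf E}\big[\mathbb I\{z_{t+1}=z\}\,\hat b_{t+1}(x')\mid F_t\big]=\sum_x\hat b_t(x)\Pr(x',z\mid x).$$

Iterating through phase 3 gives

$$\hat{\mathbf E}[(2\mu-1)\mathbb I_C\mid\hat b_{2H}]=\hat b_{2H}(f_C).$$

Hence

$$\hat{\mathbf E}|2\mu-1|\ge\sum_C\hat{\mathbf E}\,|\hat b_{2H}(f_C)|.\tag{A.1}$$

*One cell.* Fix $C$ and drop the subscript. The exact belief $b_{2H}$ is deterministic, with $b_{2H}(f)=0$ and $b_{2H}(g)=1/N$. We claim that

$$U:=b_{2H}(f^2)\ge8^{-d}/(2N).\tag{A.2}$$

Suppose a coin showed $i$ heads in phase 1. Its head count $i'$ in phase 3 is beta-binomial, with mean $H(i+1)/(H+2)$ and variance at most $H/2$. The mean is within one of $i$, so

$$\mathbf E[(i'-i)^2\mid i]\le H/2+1\le32J^2.$$

If $i$ lies in the middle half of an interval, leaving that interval requires $|i'-i|>8J$. This has probability at most $1/2$.

With probability $(2m)^{-1}(2J)^{-d}$, the state equals the label of $C$ and every phase-1 count lies in the middle half of its specified interval. On this event $g\ge2^{-d}$, which proves (A.2).

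*Second moment.* For $t\le2H$, let $f_t(x)$ and $g_t(x)$ be the conditional expectations of $f(x_{2H})$ and $g(x_{2H})$ given $x_t=x$. Then $f_t^2\le|f_t|\le g_t\le1$.

Nothing is observed in the first two phases, so belief updates there are linear. Therefore $\hat{\mathbf E}\,\tilde b_t=b_t$, and $M_t=\hat b_t(f_t)$ is a martingale started from $M_{-1}=0$. Moreover, $M_{t-1}=\tilde b_t(f_t)$, and the increment at stage $t$ has conditional variance

$$\big(\tilde b_t(f_t^2)-M_{t-1}^2\big)/K.$$

By Jensen's inequality, $b_t(f_t^2)\le U$. Thus $\hat{\mathbf E}M_t^2\le TU/K\le U/2$ for every $t\le2H$. For $t=H+1,\dots,2H$, we have $f_t=f$ and $b_t=b_{2H}$, so each increment has variance at least $U/(2K)$. By (A.2),

$$\hat{\mathbf E}M_{2H}^2\ge\frac{8^{-d}}4\cdot\frac H{KN}.\tag{A.3}$$

*Fourth moment.* Reveal the particles one at a time. This writes $M_{2H}$ as a sum of $TK$ martingale differences $\xi_i$, each bounded in absolute value by $2/K$. A difference at stage $t$ has conditional variance at most $Y_t/K^2$, where $Y_t=\tilde b_t(g_t)$.

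The process $Y_t$ is a martingale with mean $1/N$. Since $g_t^2\le g_t$, each of its increments has variance at most $1/(KN)$. Consequently,

$$\hat{\mathbf E}Y_t^2\le\frac1{N^2}+\frac T{KN}\le\frac2{N^2}.$$

Rosenthal's martingale inequality [5, Theorem 2.12] states that, for a universal constant $C_0$,

$$\mathbf E\Big(\sum_i\xi_i\Big)^4\le C_0\Big[\mathbf E\Big(\sum_i\mathbf E[\xi_i^2\mid\text{past}]\Big)^2+\sum_i\mathbf E\,\xi_i^4\Big].$$

Applying it and using $N\le TK$ gives

$$\hat{\mathbf E}M_{2H}^4\le C_0\Big[\frac{2T^2}{K^2N^2}+\frac{4T}{K^3N}\Big]\le54\,C_0\Big(\frac H{KN}\Big)^2.\tag{A.4}$$

By Hölder's inequality, (A.3) and (A.4),

$$\hat{\mathbf E}|M_{2H}|\ge\frac{(\hat{\mathbf E}M_{2H}^2)^{3/2}}{(\hat{\mathbf E}M_{2H}^4)^{1/2}}\ge2\alpha_d\sqrt{\frac H{KN}}$$

for a constant $\alpha_d>0$ depending only on $d$. Summing over the $N$ cells in (A.1) proves the lemma. □
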